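# Rounding Is Exploration: Square-Root Regret for Greedy Maximum Likelihood in Beam Alignment and Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy maximum likelihood fits a model to past data and plays the best action of the fit. It is the strongest method in a recent study of millimeter wave (mmWave) beam alignment by Qin et al. Its guarantee there assumes self-identifiability, which fails in every nontrivial instance once the overall path gain is an unknown real number. Without such a condition, greedy can have linear regret.

We show that rounding one number removes this obstruction. At step $t$, restrict the fit to models whose optimal value lies on a prescribed grid of spacing $\epsilon_t$, and act greedily. The rule is deterministic, and the grid does not depend on the data. For every realizable, bounded model class with a free additive offset, eluder-type dimension $d$ and covering number $\mathcal N$, a suitably placed grid with $\epsilon_t\propto t^{-1/2}$ gives regret $\tilde O(d\sqrt{T\log\mathcal N})$. No identifiability is assumed. A fixed grid, or one refined faster than $t^{-1/2}$, can give linear regret. The theorem covers linear bandits and episodic tabular reinforcement learning. For $k$-path beam alignment with bounded dynamic range and an $N$-element uniform linear array, it gives $\tilde O(N\sqrt{kT})$ regret for steering codebooks of any size. We also prove the conjecture of Qin et al. that, under their assumptions, their greedy algorithm makes a number of suboptimal choices independent of the codebook size.

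## I. Introduction

A mmWave base station must find a good beam in a large codebook from noisy reports of received signal strength (RSS). Qin, Duong, Li and Zhang [1] proposed fitting a channel with $k$ propagation paths to these reports. Their algorithm PR-ETC explores at random and then commits. It has regret $\tilde O(k^{1/3}T^{2/3})$ under curvature and Lipschitz assumptions. Their algorithm PR-Greedy always uses the best beam of the current least-squares fit. It has no exploration step, yet it performs best in their experiments.

Existing theory leaves two gaps.

(1) The analysis of PR-Greedy assumes *self-identifiability*: a candidate channel that recommends a suboptimal beam must mispredict that beam's RSS by at least $\gamma$. If the overall gain is a free real number, any candidate can be rescaled to predict its own beam exactly, and the assumption fails. Slivkins, Xu and Zuo [2] show that, for finite classes, greedy has linear regret when self-identifiability fails.

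(2) Even under this assumption, the bound in [1] grows with the number of beams $K$. Its authors conjecture that this is unnecessary.

Our starting point is a detail of [1]. The candidate gains there are equally spaced in decibels, and the reported margin $\gamma$ is about ten times larger for the coarser of two gain grids. This suggests that the discretization itself can keep greedy from getting stuck. We prove that a slowly refined discretization does so in a general decision problem, even when the truth is off the grid.

Our contributions are as follows.

- We introduce Grid-Greedy, which is maximum likelihood over models with optimal value on a grid, followed by the greedy action. For realizable bounded classes with a free offset, and suitable grid parameters, its regret is $\tilde O(d\sqrt{T\log\mathcal N})$ (Theorem 1).

- We locate the threshold for refining the grid. For spacing $\lambda t^{-\alpha}$ with $0<\alpha<1/2$, the worst-case regret has order $\sqrt d\,\lambda T^{1-\alpha}$ for large $T$, given a bounded reward range and a sufficiently low grid origin (Theorems 1 and 3). For $\alpha=0$ or $\alpha>1/2$ it can be linear (Theorem 2).

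- For beam alignment with bounded dynamic range, we obtain $\sqrt T$ regret without the curvature, Lipschitz or self-identifiability assumptions of [1] (Corollary 1). We also prove the conjecture in (2) (Theorem 4). For general codebooks, both bounds depend polynomially on the array size.

- The same rule has $\sqrt T$ regret, with polynomial dependence on the problem size, in linear bandits and tabular Markov decision processes (Corollary 2).

## II. Related work

Greedy learning can settle on a wrong model that predicts its own action correctly. This was observed in adaptive control by Borkar and Varaiya [3] and by Lai and Robbins [4]. Slivkins et al. [2] characterize when it happens for finite classes, and Karajgikar et al. [5] do so for partial monitoring with deterministic feedback. Other positive results rely on diverse contexts [6], [7]. These works ask which environments are easy for greedy. We impose no such condition on the environment and discretize the estimator instead.

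The usual remedies favor high rewards or add randomness. They include reward-biased likelihood [8], optimism over confidence sets [9], [10], optimistic pseudo-counts [11] and Thompson sampling [12]. Kumar and Becker [8] observed that a self-confirming model never overstates the optimal value. We use a related fact: all self-confirming models that fit the data have nearly the *same* optimal value. A grid can miss one value without favoring high values.

The closest algorithmic idea we know is the target-value method in global optimization [13], [14]. It fits a surface whose optimum is constrained to a target, chosen from the data to improve on the best value found. Our grid is fixed in advance and extends on both sides of the truth. Statistically it is a sieve [15]. Economists have shown that misspecification can keep a learner's actions from converging [16], [17]. We know of no earlier general regret guarantee obtained from rounding alone.

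Our observation model follows [18]. Lemmas 1–3 and 5 adapt standard tools from [9], [10], [18], [19]. The new part of the analysis is the use of the grid.

## III. Problem formulation

### A. System Model

We use the model of [1]. The array has $N$ elements, response $v(\theta)\in\mathbb C^N$ and codebook $\mathbf f_1,\dots,\mathbf f_K$. A candidate channel is $\mathbf h=\sum_{i=1}^k\beta_iv(\theta_i)$, with $\theta_i$ and $\beta_i$ in finite sets $\Theta$ and $B$. Beam $a$ receives power $P_{\mathbf h}(a)=|\mathbf f_a^\top\mathbf h|^2$. Its reported RSS is $30+10\log_{10}P_{\mathbf h}(a)$ plus $N(0,\sigma^2)$ noise.

We allow the true channel to be any positive multiple of a candidate. This unknown gain adds a constant to the RSS of every beam.

*Example: uniform linear array (ULA).* With half-wavelength spacing, $v(\theta)=(e^{-\mathrm i m\pi\cos\theta})_{m=0}^{N-1}$. A *steering codebook* has $\mathbf f_a=(e^{\mathrm i mx_a})_{m=0}^{N-1}$ for arbitrary real $x_a$. The *$\nu$-times oversampled DFT codebook* has $K=\nu N$ and $x_a=2\pi a/K$, for an integer $\nu\ge1$.

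### B. Beam Alignment as a Parametric Bandit with a Free Offset

We divide rewards by $\sigma$ and work in a more general setting. A *model* is a pair $M=(s,z)$ of a *shape* $s\in\mathcal S$ and an *offset* $z\in\mathbb R$. For each action $a$, the shape specifies a density $p_s(o\mid a)$ for a side observation $o$ and a reward profile $\rho_s(a,o)$. The mean reward and the *value* of $M$ are
$$\mu_M(a)=z+\mathbb E_{o\sim p_s(\cdot\mid a)}\,\rho_s(a,o),\qquad V(M)=\max_a\mu_M(a).$$
In a *bandit* there is no side observation. In beam alignment, a shape is the RSS profile of a candidate, shifted to have minimum zero.

**Assumption 1 (Realizability and bounded range).** All $\rho_s$ take values in $[0,R]$, where $R\ge1$. There is a true model $M^*=(s^*,z^*)$. After action $a_t$, the learner sees $o_t\sim p_{s^*}(\cdot\mid a_t)$ and
$$r_t=\rho_{s^*}(a_t,o_t)+z^*+\eta_t.$$
Given the past, $a_t$ and $o_t$, the noise satisfies $\mathbb E\,e^{x\eta_t}\le e^{x^2/2}$ for all real $x$.

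For beams, the range condition corresponds to the bounded reward assumption of [1]. Write $\mu^*=\mu_{M^*}$ and $V^*=V(M^*)$. For a horizon $T\ge3$,
$$\mathrm{Regret}_T=\sum_{t=1}^T\big(V^*-\mu^*(a_t)\big).$$

We use two measures of complexity. Let $\mathrm{err}(M,a)=|\mu_M(a)-\mu^*(a)|$. Let $H(M,a)$ be the Hellinger distance between the laws of $(o,r)$ under $M$ and $M^*$ when the noise is standard Gaussian:
$$H^2(M,a)=1-\int\sqrt{p_sp_{s^*}}\;e^{-\delta^2/8}\,do,\qquad \delta=\rho_s+z-\rho_{s^*}-z^*.$$

**Definition 1 (Dimension).** A sequence of model–action pairs $(M_i,a_i)$ is *$u$-independent* if, for every $i$,
$$\mathrm{err}(M_i,a_i)>u\quad\text{and}\quad\sum_{j<i}H^2(M_i,a_j)\le u^2/16.$$
We let $d\ge1$ be any upper bound on the length of such sequences over $u\in[T^{-1/2},1]$.

In a bandit, $H^2\ge\min(\mathrm{err}^2,1)/16$, strictly so when $\mathrm{err}\ge1$. The second condition therefore implies
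$$\sum_{j<i}\mathrm{err}(M_i,a_j)^2\le u^2.\tag{1}$$
So we may take $d$ to be the eluder dimension [9] of $\{\mu_M\}$ at scale $T^{-1/2}$, or the number of actions.

**Definition 2 (Covering number).** Let $\zeta=1/(15RT^2)$. We let $\mathcal N$ bound the size of some $\mathcal S_0\subseteq\mathcal S$ such that each $s$ has an $s'\in\mathcal S_0$ with $|\rho_s-\rho_{s'}|\le\zeta$ and $p_s\le e^\zeta p_{s'}$ everywhere. Put $\iota=\log(\mathcal NRT)$.

For a finite class, $\mathcal N=|\mathcal S|$ suffices.

## IV. Algorithms

### A. Greedy Maximum Likelihood on a Value Grid

The loss of $M=(s,z)$ at step $t$ is its Gaussian negative log-likelihood, up to a constant:
$$\ell_t(M)=\tfrac12\big(r_t-\rho_s(a_t,o_t)-z\big)^2-\log p_s(o_t\mid a_t).$$
In a bandit this is the square loss.

> **Algorithm 1: Grid-Greedy**
>
> **Input:** grid origin $v_0$, spacings $\epsilon_t=\lambda t^{-\alpha}$.
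>
> For $t=1,\dots,T$:
> 1. Let $\Lambda_t=v_0+\epsilon_t\mathbb Z$.
> 2. Fit $M_t\in\arg\min\{\sum_{j<t}\ell_j(M):V(M)\in\Lambda_t\}$.
> 3. Play $a_t\in\arg\max_a\mu_{M_t}(a)$ and observe $(o_t,r_t)$.

We assume that these optima are attained, as they are in all our examples. Ties may be broken arbitrarily.

For a fixed shape the loss is quadratic in $z$. The constrained fit thus computes the least-squares offset and rounds the resulting value to the nearest grid point. For beams this takes one pass over the candidates, as in PR-Greedy.

### B. Regret guarantee for Grid-Greedy

**Theorem 1.** *For each $\alpha\in(0,1/2]$ there is a constant $C_0$ with the following property. Suppose Assumption 1 holds and $A:=V^*-v_0\ge C_0R\sqrt d$. Let $n_0$ be a positive integer such that*
$$n_0\epsilon_{n_0}^2\ge C_0d\iota,\qquad n_0\epsilon_{n_0}\ge C_0A\sqrt d.\tag{2}$$
*Then, with probability at least $1-1/T$, Grid-Greedy satisfies*
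$$\mathrm{Regret}_T\le 3Rn_0+C_0R\sqrt d\,\lambda T^{1-\alpha}.$$
*In particular, if $\epsilon_t=\sqrt{C_0d\iota/t}$ and $C_0R\sqrt d\le A\le2C_0R\sqrt d$, then*
$$\mathrm{Regret}_T=O\big(Rd\sqrt{\iota T}+R^3d\big).\tag{3}$$

**Remark 1.** We call the parameters in (3) *tuned*. To choose $v_0$, it suffices to know an interval of length $R$ that contains $V^*$. Placing $v_0$ well below $V^*$ makes the grid points slide past the relevant values as the grid contracts.

**Remark 2.** Optimistic algorithms attain order $\sqrt{d\iota T}$ [9], [10], which is better by $\sqrt d$. Theorem 1 shows that the rate $\sqrt T$ is attainable with no preference for high values, no randomization and no forced actions.

The proof is in Appendix A. Its idea is as follows. Call a value *plausible* if some model with that value fits the data well. If the grid comes close to a plausible value, then $M_t$ fits well. Unless the grid is also close to the *smallest* plausible value, some other well-fitting model has a smaller value than $M_t$. That model must disagree with $M_t$ about $a_t$, so the step is informative.

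The dimension limits the number of informative steps. Hence the grid seldom comes close to a plausible value, which forces the set of plausible values to be small. It follows that when a grid point passes $V^*$, the other grid points are usually implausible. At those steps the fit has nearly the correct value, and most of the actions played are nearly optimal. Their data rule out all models of low value from then on.

### C. How fast can the grid be refined?

Both the rounding and its slow refinement are needed.

**Theorem 2.** *Consider the bandit with two actions, shapes $(1,0)$ and $(0,1)$, and standard Gaussian noise. Fix a deterministic tie-breaking rule. In each of the following cases there are a true model and $c>0$ such that $\mathbb E\,\mathrm{Regret}_T\ge c(T-1)$ for all $T$.*

*(a) There is no rounding, or $\sup_tt\epsilon_t^2<\infty$.*

*(b) The spacing $\epsilon_t$ is constant.*

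Case (a) includes $\alpha=1/2$ with $\lambda$ independent of $T$. It does not conflict with (3), where $\lambda^2$ grows at least like $\log T$.

The main term of Theorem 1 is sharp for this algorithm.

**Theorem 3.** *Let $\alpha\in(0,1/2]$, let $d\ge2$ be an integer, and put $R=1$, $\mathcal N=d$. Let $A$ and $n_0$ satisfy the conditions of Theorem 1. Suppose $T\ge2n_0$ and $\sqrt d\,\epsilon_T\le1/4$. There is a Gaussian bandit, depending on $T$, with $d$ actions, $d$ shapes and $V^*=v_0+A$, on which*
$$\mathrm{Regret}_T\ge c\sqrt d\,\lambda T^{1-\alpha}$$
*with probability at least $1-2/T$. Here $c>0$ depends only on $\alpha$.*

Both theorems are proved in Appendix B.

## V. Applications

The proofs for this section are in Appendix C.

### A. Beam alignment

For $N\ge2$, define $D$ by the following table.

| Setting | $D$ |
|---|---|
| Any array and codebook | $N^2$ |
| ULA, any steering codebook | $2N-1$ |
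| ULA, $\nu$-times oversampled DFT codebook, $k=1$ | $3\nu$ |

In Corollary 1 and Theorem 4, $\tilde O$ hides constants depending on $\sigma$ and factors polynomial in $R$ and $\log(DT|\Theta||B|)$. There is no other dependence on the codebook.

**Corollary 1.** *In the model of Section III-A, under Assumption 1, tuned Grid-Greedy has regret $\tilde O(D\sqrt{kT})$ with probability at least $1-1/T$.*

For example, take the last row of the table, with each candidate frequency $\pi\cos\theta$ midway between two adjacent $x_a$. Every beam amplitude lies between $|\beta|/\nu$ and $N|\beta|$, so $R=O(\log K)$. The regret is then $\nu\sqrt T$ up to logarithmic factors, however large the array. In general, Corollary 1 improves on the unstructured rate $\sqrt{KT}$ only when $K\gg kD^2$.

### B. The conjecture on PR-Greedy

Here we consider PR-Greedy unchanged. It fits by least squares over $\Theta^k\times B^k$, and this set contains the truth.

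**Theorem 4.** *Suppose Assumption 1 holds. Suppose also that each candidate whose best beam is suboptimal mispredicts that beam's RSS by at least $\gamma$ dB. With probability at least $1-1/T$, the total number of steps at which PR-Greedy chooses a suboptimal beam is*
$$\tilde O\big(kD/\min(1,\gamma)^2\big).$$
*For each $N\ge2$, there is a ULA with a steering codebook that meets these assumptions with $k=1$, $\gamma=20\log_{10}N$ and $R=O(\log N)$, and for which every algorithm makes at least $N/2$ suboptimal choices in expectation on some channel, whenever $T\ge N$.*

The conjecture of [1] therefore holds. For general steering codebooks, the linear dependence on $N$ cannot be removed.

### C. Linear bandits and reinforcement learning

Any class can be given a free offset, since adding a constant does not change which action is best.

**Corollary 2.** *With probability at least $1-1/T$, tuned Grid-Greedy has the following regret, up to logarithmic factors.*

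*(a) $m^{3/2}\sqrt T$ in a linear bandit with 1-sub-Gaussian noise, where the parameter and a compact action set lie in the unit ball of $\mathbb R^m$.*

*(b) $\mathsf S^2\mathsf A^{3/2}\mathsf H^{7/2}\sqrt T$ over $T$ episodes of a Markov decision process with $\mathsf S$ states, $\mathsf A$ actions and horizon $\mathsf H$. Here the start state is fixed, the transitions are unknown, and the rewards are known with total in $[0,1]$.*

The rate in (a) equals the standard guarantee for linear Thompson sampling [12].

## VI. Conclusion

Greedy maximum likelihood can stop learning when its fit is exact, and also when its grid is fixed. Rounding the optimal value to a slowly refined grid restores $\sqrt T$ regret in realizable bounded classes of finite dimension and covering number. Our constants are not optimized, and we make no empirical claim about the short horizons studied in [1]. Three questions remain: (1) whether another data-independent discretization removes the extra factor $\sqrt d$; (2) how rounding interacts with a misspecified number of paths; (3) whether it can replace restarts in beam tracking.

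## Appendix

### A. Regret Analysis

We first collect facts about the likelihood (Lemmas 1–3). We then describe how the grid moves (Lemma 4) and prove Theorem 1.

#### 1) Auxiliary tools from MLE theory

For an interval $J$ of steps, let $L_J(M)=\sum_{t\in J}(\ell_t(M)-\ell_t(M^*))$. Write $L_t=L_{[1,t)}$.

**Lemma 1 (Concentration).** *There is $\kappa$ with $\iota\le\kappa=O(\iota)$ such that, with probability at least $1-1/T$, all intervals $J\subseteq[1,T]$ and all models $M$ satisfy*
$$\sum_{t\in J}H^2(M,a_t)\le L_J(M)+\kappa.$$

*Proof.* For fixed $M$,
$$e^{-(\ell_t(M)-\ell_t(M^*))/2}=\sqrt{p_s/p_{s^*}}\;e^{\eta_t\delta/2-\delta^2/4}.$$
Its conditional expectation is at most $1-H^2(M,a_t)\le e^{-H^2(M,a_t)}$. Hence $\exp(\sum_JH^2-L_J/2)$ has expectation at most one.

Put $W=3RT$. Let $\mathcal M_0$ consist of the models with shape in $\mathcal S_0$ and offset in $z^*+(\zeta\mathbb Z\cap[-W,W])$. By Markov's inequality and a union bound, with probability at least $1-1/(2T)$,
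$$2\sum_{t\in J}H^2(M',a_t)\le L_J(M')+\kappa_0,\qquad\kappa_0=2\log(2T^3|\mathcal M_0|),$$
for all $J$ and all $M'\in\mathcal M_0$. Also, $\max_t|\eta_t|\le2T$ with probability at least $1-1/(2T)$. Assume both events.

Fix $M=(s,z)$ with finite loss on a nonempty $J$. Let $z_0$ be the mean of $r_t-\rho_s(a_t,o_t)$ over $J$. Then
$$L_J(M)=L_J(s,z_0)+|J|(z-z_0)^2/2.$$
We have $|z_0-z^*|\le W$, and the residuals of $(s,z_0)$ are at most $2W$ in size. Choose $M'=(s',z')\in\mathcal M_0$ with $s'$ as in Definition 2 and $|z'-z_0|\le\zeta$. Each loss increases by at most $\zeta+4W\zeta+2\zeta^2\le1/T$, so $L_J(M')\le L_J(s,z_0)+1$.

At any action, the squared Hellinger distance between $M$ and $M'$ is at most
$$1-e^{-\zeta/2-(|z-z_0|+2\zeta)^2/8}\le(z-z_0)^2/4+\zeta.$$
The triangle inequality now gives
$$\sum_JH^2(M,a_t)\le2\sum_JH^2(M',a_t)+\frac{|J|(z-z_0)^2}2+1\le L_J(M)+\kappa_0+2.$$
Take $\kappa=\kappa_0+2$. ∎

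From now on we work on the event of Lemma 1. The rest of Appendix A is deterministic. For every $M$ and $t'\le t$,
$$\sum_{j<t}H^2(M,a_j)\le L_t(M)+\kappa,\tag{4}$$
$$L_{t'}(M)\le L_t(M)+\kappa,\tag{5}$$
$$L_t(M_t)\le2L_t(M)+\kappa+t\,\mathrm{dist}(V(M),\Lambda_t)^2.\tag{6}$$
The first two follow by taking $J=[1,t)$ and $J=[t',t)$. For (6), let $M+x$ denote $M$ with its offset increased by $x$. Then
$$L_t(M+x)+L_t(M-x)=2L_t(M)+(t-1)x^2,$$
and $L_t(M-x)\ge-\kappa$. Choose $x$ of least size with $V(M)+x\in\Lambda_t$, and use $L_t(M_t)\le L_t(M+x)$.

**Lemma 2 (Counting errors).** *Let $u\in[T^{-1/2},1]$ and $b\ge1$. There are at most $17db/u^2$ steps $t$ for which some model $M$ has $\sum_{j<t}H^2(M,a_j)\le b$ and $\mathrm{err}(M,a_t)>u$.*

*Proof.* Place these steps, in order, into $\lfloor16b/u^2\rfloor+1$ bins. Put step $t$, with its model $M$, in a bin whose current members $j$ satisfy $\sum_jH^2(M,a_j)\le u^2/16$. Such a bin exists by the pigeonhole principle. Each bin is a $u$-independent sequence, so it has at most $d$ members. ∎

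**Lemma 3.** *If $H^2(M,a)\le1/8$, then $\mathrm{err}(M,a)\le6R\,H(M,a)$.*

*Proof.* Let $g$ and $g^*$ be the densities of $(o,r)$ under $M$ and $M^*$ with Gaussian noise. Put $X=r-\mu^*(a)$. Its variance is at most $2R^2$ under either law. By Cauchy–Schwarz,
$$\mathrm{err}^2=\Big(\int X(g-g^*)\Big)^2\le2H^2\int X^2(\sqrt g+\sqrt{g^*})^2\le4H^2(4R^2+\mathrm{err}^2).$$
Rearranging gives $\mathrm{err}^2\le32R^2H^2$. ∎

#### 2) How the grid moves

Translate rewards so that $v_0=0$ and $V^*=A$. Put $\omega_t=1/\epsilon_t$, and let $\|y\|$ be the distance from $y$ to $\mathbb Z$. Then $\mathrm{dist}(v,\Lambda_t)=\epsilon_t\|v\omega_t\|$.

Fix $n$ and write $\epsilon=\epsilon_n$, $\omega=\omega_n$. For $n\le t<3n$, the mean value theorem gives
$$\omega\le\omega_t\le2\omega,\qquad\frac{\alpha\omega}{3n}\le\omega_{t+1}-\omega_t\le\frac\omega{2n}.$$
Let $I$ be either of the blocks $I_1=[n,2n)$ and $I_2=[2n,3n)$. Define
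$$I(v,w)=\{t\in I:\|v\omega_t\|\le w\},\qquad\mathcal V=[A-3R,A+3R].$$

**Lemma 4.** *Suppose $0<q\le1/4$ and*
$$qA\ge6R,\qquad 48/\alpha\le A\omega\le qn.\tag{7}$$
*There are $c,C>0$, depending only on $\alpha$, such that the following hold for $w\in[q,1/4]$.*

*(i) If $v_t\in\mathcal V$ is nondecreasing, then $\|v_t\omega_t\|\le w$ for at most $Cwn$ steps $t\in I$.*

*(ii) If $v\in\mathcal V$, then $|I(v,q)|\ge cqn$.*

*(iii) If $v,v'\in\mathcal V$ and $|v-v'|>2w\epsilon$, then $|I(v,w)\cap I(v',w)|\le Cw^2n$.*

*Proof.* We have $\mathcal V\subseteq[A/2,2A]$. The sequences $v_t\omega_t$ and $v\omega_t$ therefore increase by at least $h=\alpha A\omega/(6n)$ per step, and $h\le w$. Among their terms in any interval of length $Y$, the number within $w$ of an integer is at most
$$(Y+2)(2w/h+1)\le(Y+2)\,\frac{18wn}{\alpha A\omega}.\tag{8}$$
Taking $Y=4A\omega$ proves (i).

For (ii), the sequence $v\omega_t$ spans a length of at least $(n-1)h\ge\alpha A\omega/12$. It thus crosses at least $\alpha A\omega/24$ complete intervals $[m-q,m+q]$ with $m\in\mathbb Z$. Its increments are at most $A\omega/n\le q$, so each such interval contains at least $qn/(A\omega)$ terms.

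For (iii), put $\Delta=|v-v'|\le6R\le wA$. A step in both sets has $|\Delta\omega_t-m|\le2w$ for some integer $m$. Since $\Delta\omega_t>2w$, we have $m\ge1$. Since $m/2\le m-2w\le2\Delta\omega$, there are at most $4\Delta\omega$ possible values of $m$.

For each $m$, the number $v\omega_t$ is confined to an interval of length $Y=8Aw/\Delta$, and $Y+2\le10Aw/\Delta$. Summing (8) over $m$ gives at most $720w^2n/\alpha$ steps. ∎

#### 3) Bounding the regret of Grid-Greedy

*Proof of Theorem 1.* Let $\tau>0$ be a small constant depending only on $\alpha$, and put $q=\tau^2/\sqrt d$. Fix $n\ge n_0$ with $3n\le T$. We will show that
$$\text{the regret during }[3n,6n)\cap[1,T]\text{ is }O(R\sqrt d\,n\epsilon).\tag{9}$$
Each step costs at most $R$. We may therefore assume $\sqrt d\,\epsilon\le c_1$, for a constant $c_1\le1$ chosen in Step 4.

Both quantities on the left in (2) are nondecreasing in $n$. If $C_0$ is large in terms of $\tau$ and $\alpha$, then (7) holds and
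$$b:=nq^2\epsilon^2\ge\kappa\ge1.$$
In particular $q\epsilon\ge T^{-1/2}$, so each threshold used below is admissible in Lemma 2. In Steps 1–3, the constants $c,C$ do not depend on $\tau$.

**Step 0: if $L_n(M)\le16b$, then $V(M)\in\mathcal V$.** Let $M=(s,z)$, and let $z_s$ be the least-squares offset of $s$ on $[1,n)$. Since $L_n(s,z_s)\ge-b$, we have $(n-1)(z-z_s)^2/2\le17b$. Hence $|z-z_s|\le9q\epsilon\le1/2$. The same bound applies to $M^*$, and $|z_s-z_{s^*}|\le R$. Thus $|V(M)-V^*|\le2R+1\le3R$.

Define the set of plausible values
$$Q=\{V(M):L_{2n}(M)\le5b\}.$$
By (5) and Step 0, $Q\subseteq\mathcal V$.

**Step 1: the grid seldom comes close to $Q$.** Let $U=\bigcup_{v\in Q}I_1(v,q)$. We claim that $|U|\le C\tau n$.

For $t\in I_1$, put
$$\mathcal C_t=\{M:L_j(M)\le16b\text{ for all }j\le t\},\qquad v_t=\inf_{M\in\mathcal C_t}V(M).$$
These sets contain $M^*$ and decrease with $t$. So $v_t$ is nondecreasing, and it lies in $\mathcal V$ by Step 0. By Lemma 4(i), at most $C\tau n$ steps have $\|v_t\omega_t\|\le\tau$.

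Consider any other $t\in U$. There is a model $M$ with $L_{2n}(M)\le5b$ and $\mathrm{dist}(V(M),\Lambda_t)\le q\epsilon$. By (5), $L_t(M)\le6b$. By (6), $L_t(M_t)\le12b+b+2b=15b$. Applying (5) again shows that $M_t\in\mathcal C_t$.

Thus $V(M_t)$ is a grid point that is at least $v_t$. Since $\|v_t\omega_t\|>\tau$, it exceeds $v_t+\tau\epsilon/2$. Hence some $M'\in\mathcal C_t$ satisfies
$$\mu_{M'}(a_t)\le V(M')<V(M_t)-\tau\epsilon/2=\mu_{M_t}(a_t)-\tau\epsilon/2.$$
One of $M'$ and $M_t$ has error greater than $\tau\epsilon/4$ at $a_t$. By (4), both have $\sum_{j<t}H^2\le17b$. Lemma 2 bounds the number of these steps by $Cdb/(\tau\epsilon)^2=C\tau^2n$. This proves the claim.

**Step 2: $Q$ is small.** Suppose $Q$ contains $m=\lceil\sqrt\tau/q\rceil$ points at mutual distances greater than $2q\epsilon$. The Bonferroni inequality and Lemma 4(ii), (iii) give
$$|U|\ge cmqn-Cm^2q^2n\ge(c\sqrt\tau-4C\tau)n.$$
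For small $\tau$ this contradicts Step 1. So a maximal such separated set $Q_0\subseteq Q$ has fewer than $\sqrt\tau/q$ points. Every point of $Q$ is within $2q\epsilon$ of $Q_0$.

**Step 3: many actions in $I_2$ are nearly optimal.** By Lemma 4(ii), $I_2(V^*,q)$ has at least $cqn$ steps. At each of them, (6) with $M=M^*$ gives $L_t(M_t)\le4b$. Then (5) gives $V(M_t)\in Q$. We discard two groups of these steps.

First, suppose $V(M_t)<V^*-10q\epsilon$. Choose $v\in Q_0$ within $2q\epsilon$ of $V(M_t)$. Then $|v-V^*|>8q\epsilon$. Also $\|v\omega_t\|\le4q$, because $V(M_t)$ is a grid point. Hence $t\in I_2(v,4q)\cap I_2(V^*,4q)$. By Lemma 4(iii), there are at most $C|Q_0|q^2n\le C\sqrt\tau\,qn$ such steps.

Second, suppose $\mathrm{err}(M_t,a_t)>d^{1/4}\epsilon$. By (4) and Lemma 2, there are at most $85db/(\sqrt d\,\epsilon^2)=85\tau^2qn$ such steps.

For small $\tau$, a set $G\subseteq I_2$ of at least $cqn/2$ steps remains. For $j\in G$,
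$$\mu^*(a_j)\ge V(M_j)-d^{1/4}\epsilon\ge V^*-2d^{1/4}\epsilon.$$
We now fix $\tau$ and let constants depend on it.

**Step 4: later fits cannot have low value.** Let $t\in[3n,6n)\cap[1,T]$. Since $\mathrm{dist}(V^*,\Lambda_t)\le\epsilon/2$, inequalities (4) and (6) give
$$\sum_{j<t}H^2(M_t,a_j)\le2\kappa+\tfrac32n\epsilon^2\le2n\epsilon^2.\tag{10}$$
So some $j\in G$ has $H^2(M_t,a_j)\le2n\epsilon^2/|G|\le C\sqrt d\,\epsilon^2$. Choose $c_1$ so that this is at most $1/8$. By Lemma 3,
$$V(M_t)\ge\mu_{M_t}(a_j)\ge V^*-CRd^{1/4}\epsilon.$$
Since $V(M_t)=\mu_{M_t}(a_t)$ and each step costs at most $R$,
$$V^*-\mu^*(a_t)\le CRd^{1/4}\epsilon+R\min\{1,\mathrm{err}(M_t,a_t)\}.$$
By (10) and Lemma 2, the sum over the block satisfies
$$\sum_t\min\{1,\mathrm{err}(M_t,a_t)\}\le3n\sqrt d\,\epsilon+\int_{\sqrt d\epsilon}^1\frac{34dn\epsilon^2}{u^2}\,du\le37n\sqrt d\,\epsilon.$$
This proves (9).

Finally, sum (9) over $n=n_0,2n_0,4n_0,\dots$ with $3n\le T$. The terms $n\epsilon_n=\lambda n^{1-\alpha}$ grow geometrically, and the steps before $3n_0$ cost at most $3Rn_0$. This gives the first bound, after enlarging $C_0$ if necessary. For (3), take $n_0=\lceil C_0A^2/\iota\rceil$. ∎

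### B. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By symmetry, assume the first action played is 2. Let the true shape be $(1,0)$, so this action is suboptimal. Draw the reward sequence of each action in advance. Let $r$ be the first reward of action 1, and let $\bar\eta_m$ be the mean of the first $m$ noises of action 2.

For any $y>0$, the event $\sup_m|\bar\eta_m|\le y$ has positive probability. This follows from the strong law of large numbers and the full support of the Gaussian. The event is independent of $r$. In each case we exhibit an event of positive probability on which action 1 is played at most once. Consider a step preceded by one play of action 1 and $m\ge1$ plays of action 2.

(a) Suppose $t\epsilon_t^2\le\lambda^2$ for all $t$. Take the event that $\sup_m|\bar\eta_m|\le1$ and $r<z^*-1-\lambda^2/8$. With optimal real offsets, the loss of shape $(1,0)$ exceeds that of $(0,1)$ by
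$$\frac{2m}{m+1}(z^*+\bar\eta_m-r)>\lambda^2/8.$$
Rounding adds at most $t\epsilon_t^2/8\le\lambda^2/8$. So action 2 is played.

(b) We use a decoy, as in [2]. Take $z^*$ on the grid. The model $M'$ with means $(z^*-1,z^*)$ is then admissible. Admissible models of the true shape have means $(z^*+w+1,z^*+w)$, with $w$ in a translate of $\epsilon_1\mathbb Z$. Let $w_0$ be the least nonzero value of $|w|$.

Take the event that $\sup_m|\bar\eta_m|\le w_0/4$ and $r=z^*-1+y$ with $|y|\le1/2$. Twice the excess loss of any such model over $M'$ is
$$(2-y+w)^2-y^2+m(w^2-2w\bar\eta_m)\ge(2-y+w)^2+\frac{w^2}2-y^2\ge\frac{(2-y)^2}3-y^2>0.$$
Again action 2 is played. ∎

*Proof of Theorem 3.* Put $n=\lfloor T/2\rfloor$, $\epsilon=\epsilon_n$ and $\Delta=\sqrt d\,\epsilon\le1/2$. The actions are $0,\dots,d-1$. The true shape $s_0$ equals $\Delta$ at action 0 and zero elsewhere. For $i\ge1$, shape $s_i$ agrees with $s_0$ except that it equals $2\Delta$ at action $i$. The model $M^i=(s_i,z^*)$ has value $V^*+\Delta$.

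Take $q=\tau^2$ and $b=nq^2\epsilon^2$, decreasing $\tau$ in Appendix A if necessary. Then (7) and $b\ge\kappa$ still hold. By Lemma 4(ii), (iii), the set
$$E=I_1(V^*+\Delta,q)\setminus I_1(V^*,32q)$$
has at least $cqn-Cq^2n\ge cqn/2$ steps.

For $t\in E$, every admissible model of shape $s_0$ has $|z-z^*|\ge16q\epsilon$. By (4), its $L_t$ is at least $16(n-1)q^2\epsilon^2-\kappa\ge7b$.

Let $n_i$ be the total number of plays of action $i$. Apply Ville's inequality to $\exp\sum_{j<t,\,a_j=i}(-2\Delta\eta_j-2\Delta^2)$. With probability at least $1-1/T$, for all $i\ge1$ and $t\le T$,
$$L_t(M^i)\le4\Delta^2n_i+\log(dT)\le4\Delta^2n_i+b.$$

If some $i\ge1$ has $n_i\le b/(8\Delta^2)$, then (6) gives $L_t(M_t)\le6b$ for all $t\in E$. The fitted shape is then not $s_0$, so every step of $E$ is suboptimal. Otherwise, there are at least $(d-1)b/(8\Delta^2)\ge q^2n/16$ suboptimal steps. In both cases the regret is at least a constant times $n\Delta$. ∎

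### C. Proofs for Section V

**Lemma 5.** *Let $\Gamma,\Xi\ge1$ and $0<u\le1$. Suppose $x_i,w_i\in\mathbb R^D$, for $i\le m$, have norm at most $\Gamma$ and satisfy*
$$|\langle w_i,x_i\rangle|>u,\qquad\sum_{j<i}\langle w_i,x_j\rangle^2\le\Xi u^2.$$
*Then $m=O(\Xi D\log(2\Xi\Gamma/u))$.*

*Proof.* Let $\Sigma_i=(u/\Gamma)^2\mathrm{Id}+\sum_{j<i}x_jx_j^\top$. Then $w_i^\top\Sigma_iw_i\le2\Xi u^2$. Cauchy–Schwarz gives $x_i^\top\Sigma_i^{-1}x_i>1/(2\Xi)$. Comparing determinant and trace,
$$\Big(1+\frac1{2\Xi}\Big)^m\le\frac{\det\Sigma_{m+1}}{\det\Sigma_1}\le\Big(1+\frac{m\Gamma^4}{Du^2}\Big)^D.$$
Solving for $m$ gives the claim. ∎

In each application we drop the first pair of a $u$-independent sequence. Every remaining model is accurate at $a_1$, which bounds its offset.

*Proof of Corollary 1.* Let $P_M$ be the power profile of a model. We first check that either all $P_M$ or all $1/P_M$ lie in a real vector space of dimension at most $D$.

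- In general, $P_{\mathbf h}$ is linear in the Hermitian matrix $\mathbf h\mathbf h^*$.
- For a steering codebook, $P_{\mathbf h}(a)$ is a real trigonometric polynomial of degree at most $N-1$ in $x_a$.
- For one path and a DFT codebook, with $y=\pi\cos\theta$,
$$\frac1{P_{\mathbf h}(a)}=\frac{1-\cos(x_a-y)}{|\beta|^2\,(1-\cos N(x_a-y))}.$$
The denominator depends only on $a\bmod\nu$. It is nonzero, since otherwise some beam has zero power, contrary to Assumption 1. On each residue class, $1/P_{\mathbf h}$ is therefore a combination of $1$, $\cos x_a$ and $\sin x_a$.

With the corresponding sign and $\sigma'=\sigma\ln(10)/10$, the functions
$$g_M=(P_M/P_{M^*})^{\pm1}-1=e^{\pm\sigma'(\mu_M-\mu^*)}-1$$
span a space of some dimension $D'\le D$. Choose $D'$ beams that maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, $g_M(a)=\langle w_M,\phi_a\rangle$, where $w_M$ lists the values of $g_M$ at those beams and $\phi_a\in[-1,1]^{D'}$.

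Consider a $u$-independent sequence. For $i\ge2$, (1) gives $\mathrm{err}(M_i,a_1)\le1$, so $|\mu_{M_i}-\mu^*|\le2R+1$ everywhere. We may thus take $\Gamma=\sqrt D\,e^{3\sigma'R}$.

There are constants $c_\sigma\le1\le C_\sigma$ such that $|g_M|\le C_\sigma\,\mathrm{err}$ when $\mathrm{err}\le1$, and $|g_M|>c_\sigma u$ when $\mathrm{err}>u$. Lemma 5 and (1) give
$$d=O_\sigma\big(D(R+\log(DT))\big).\tag{11}$$
Since $\log\mathcal N\le k\log(|\Theta||B|)$, the result follows from (3). ∎

*Proof of Theorem 4.* Lemmas 1 and 2 hold for any algorithm. The PR-Greedy fit has $L_t(M_t)\le0$, so (4) gives $\sum_{j<t}H^2(M_t,a_j)\le\kappa$. At each suboptimal step,
$$\mathrm{err}(M_t,a_t)>u:=\tfrac12\min(1,\gamma/\sigma).$$
By Lemma 2 there are at most $17d\kappa/u^2$ such steps. If $u<T^{-1/2}$, this bound is trivially true. Now use (11).

For the lower bound, let $K=N+1$, $x_a=2\pi a/K$ and $B=\{1\}$. Let $\Theta$ consist of the $K$ steering directions. A sum of $N$ consecutive powers of a $K$th root of unity other than 1 has modulus one. So the amplitude is $N$ on the matched beam and $1$ on all others, which gives the stated $\gamma$ and $R$.

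Until the matched beam is played, the observations have the same law for every channel. If the matched beam is chosen uniformly, the expected number of steps before it is first played is at least $(0+1+\dots+N)/K=N/2$. ∎

*Proof of Corollary 2.* (a) Take $\rho_\theta(a)=1+\langle\theta,a\rangle$ and $R=2$. Apply Lemma 5 and (1) with $x=(a,1)$ and $w=(\theta-\theta^*,z-z^*)$. This gives $d=O(m\log T)$. A Euclidean cover gives $\log\mathcal N=O(m\log T)$. Now use (3).

(b) An action $\pi$ is a deterministic Markov policy, $o$ is the trajectory, and a shape is a collection of transition kernels. Let $\rho$ be the total reward, and take $R=1$, $z^*=0$, $\eta_t=0$.

Index vectors by triples (stage, state, action), with one extra coordinate. Let $x_\pi$ hold the true visiting probabilities under $\pi$, followed by $1$. Let $w_M$ hold the total variation distances between the transition rows of $M$ and $M^*$, followed by $|z|$. Coupling the trajectories one stage at a time gives
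$$\mathrm{err}(M,\pi)\le\langle w_M,x_\pi\rangle.$$

Conversely, by the triangle inequality, each stage contributes to $\langle w_M,x_\pi\rangle$ at most twice the total variation distance between the trajectory laws. That distance is at most $\sqrt2\,H(M,\pi)$. Moreover $H^2\ge1-e^{-z^2/8}$, so $|z|\le4H$ whenever $H^2\le1/16$. In that range,
$$\langle w_M,x_\pi\rangle\le7\mathsf H\,H(M,\pi).$$
Lemma 5 with $\Xi=4\mathsf H^2$ gives $d=\tilde O(\mathsf{SAH}^3)$.

For the cover, round each transition probability up to a multiple of $\zeta/(\mathsf{SH})$ and renormalize each row. Then $p_s\le(1+\zeta/\mathsf H)^{\mathsf H}p_{s'}\le e^\zeta p_{s'}$. Hence $\log\mathcal N=\tilde O(\mathsf S^2\mathsf{AH})$, and (3) completes the proof. ∎
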